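# Sample width without independence: sharp error bounds for multi-category classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby bounded the error of a multi-category classifier on a metric space in terms of the width it achieves on an independent, identically distributed sample. This paper allows the sample to be an arbitrary stochastic process, stopped at any time. The resulting bounds involve only the number of width errors, the confidence, and the packing number of those sample points that are correctly classified with large width. They do not depend on the number of categories or on the diameter of the space. A branching-process construction shows that the main bound is asymptotically optimal, constants included.

*Keywords:* Multi-category classification; Generalization error; Sample width; Packing number; Dependent data

## 1. Introduction

A multi-category classifier on a metric space $(X,d)$ assigns to each point one of $C\ge2$ labels. It has large *width* at a point if all differently classified points are far away. Anthony and Ratsaby introduced this idea for binary classifiers on the real line [3], and extended it to finite metric spaces [4] and then to multi-category classifiers on general metric spaces [5].

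Let $E$ be the fraction of an i.i.d. sample of size $m$ that a classifier fails to label correctly with width greater than $\gamma$. Theorem 5.2 of [5] states that, with probability at least $1-\delta$, every classifier has error at most

$$E+\sqrt{\frac2m\Big(Q+\ln\frac1\delta\Big)}+\frac1m,\qquad Q=C\,\mathcal N\Big(X,\frac\gamma{12}\Big)\ln\frac{36\operatorname{diam}(X)}{\gamma}+\ln\frac{4\operatorname{diam}(X)}{\gamma},\tag{1}$$

where $\mathcal N$ denotes the covering number. Theorem 5.1 of [5] gives a bound of order $(Q+\ln(1/\delta))/m$ when $E=0$.

This paper asks how much of this survives without independence, and what the best possible bound then is. We first show that, for an arbitrary process, both theorems hold with $Q$ replaced by $k+3$. Here $k$ is the $\gamma$-packing number of $X$ or, if $\gamma$ is prescribed, of just those sample points that are correctly classified with width greater than $\gamma$. The main result, Theorem 5.2, then gives a bound for all $m$ simultaneously which is at most

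$$E+\sqrt{\frac{2ET}{m}}+\frac Tm .$$

In this bound $T=O(k+\ln(1/\delta)+\ln\ln(m+2))$, and $T=(1+o(1))k$ when $k$ dominates the other two terms. Theorem 5.3 shows that the full trade-off in Theorem 5.2 is asymptotically attained. Related work is discussed in Section 5, after the statements.

## 2. Probabilistic modeling of the sample

Let $X$ be a separable metric space, which need not be bounded. Let $Y=\{1,\dots,C\}$ and $Z=X\times Y$. A countably infinite $Y$ is also allowed. Classifiers are Borel functions $h:X\to Y$, and we write $[m]=\{1,\dots,m\}$.

The examples $z_t=(x_t,y_t)$, $t\ge1$, form any process adapted to a filtration $(\mathcal F_t)_{t\ge0}$. We write $P_t$ for a regular conditional distribution of $z_t$ given $\mathcal F_{t-1}$. Its existence, which is automatic when $X$ is complete, is our only assumption. Thus the distribution may drift, or be chosen by a learner or an adversary who has seen the earlier examples.

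As is usual for dependent data (see [15]), the *error* of $h$ is measured against the conditional distributions:

$$\operatorname{er}_m(h)=\frac1m\sum_{t=1}^mP_t\{(x,y):h(x)\ne y\}.$$

If the examples are i.i.d. with law $P$, this is the usual error $\operatorname{er}_P(h)=P\{h(x)\neq y\}$. Our bounds hold for all $h$ at once, so $h$ may be chosen after the whole sample has been seen.

## 3. Width and width error

The *width* of $h$ at $x$ is

$$w_h(x)=\inf\{d(x,x'):h(x')\ne h(x)\},$$

with $\inf\emptyset=\infty$. For $\gamma>0$, the set of *wide* examples and the *$\gamma$-width error* are

$$A_m^\gamma(h)=\{t\in[m]:h(x_t)=y_t,\ w_h(x_t)>\gamma\},\qquad E_m^\gamma(h)=1-\frac{|A_m^\gamma(h)|}{m}.$$

The second quantity coincides with the empirical $\gamma$-width error of [5]. We use only one property of width:

$$t\in A_m^\gamma(h)\ \text{ and }\ d(x,x_t)\le\gamma\quad\Longrightarrow\quad h(x)=y_t.\tag{2}$$

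## 4. Packing numbers

### 4.1. Packing numbers and uncovered mass

For $S\subseteq X$ and $\gamma\ge0$, the *packing number* $\mathcal M(S,\gamma)$ is the supremum of the sizes of subsets of $S$ whose pairwise distances all exceed $\gamma$. We put

$$k_m^\gamma(h)=\mathcal M\big(\{x_t:t\in A_m^\gamma(h)\},\gamma\big).$$

By the triangle inequality,

$$k_m^\gamma(h)\le\mathcal M(X,\gamma)\le\mathcal N(X,\gamma/2).\tag{3}$$

It is convenient to work more generally. Let $\sim$ be any measurable symmetric relation on $Z$. For $A\subseteq[m]$, let $\alpha(A)$ be the largest size of a set $A'\subseteq A$ such that $z_s\not\sim z_t$ for all distinct $s,t\in A'$. Let

$$U(A)=\{z\in Z:z\not\sim z_t\text{ for all }t\in A\}$$

be the set left uncovered by $A$. All our upper bounds come from the following inequality.

**Theorem 4.1.** *Let $a,\theta\in(0,1)$, and define*

$$V_m=\max_{A\subseteq[m]}\ \frac{(1-\theta)^{\alpha(A)}\,(1-a)^{\theta(m-|A|)}}{\prod_{t=1}^m\big(1-\theta a\,P_t(U(A))\big)}.$$

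*Then $\mathbb E\,V_\tau\le1$ for every bounded stopping time $\tau$. Consequently, for every $L>0$,*

$$\mathbb P(\exists m:\ \ln V_m\ge L)\le e^{-L}.$$

Note that the maximum over all $2^m$ subsets is inside the expectation.

### 4.2. A token process

If $\sim$ were an equivalence relation, we could attach a random walk to each class and multiply the associated exponential martingales. The following process imitates those walks when $\sim$ is not transitive. Its use of levels is reminiscent of first-fit graph coloring and of Viennot's heaps of pieces [17].

Fix an integer $q\ge1$ and put

$$b=\frac1q\ln\frac1{1-a},\qquad \varphi(u)=1-\theta+\theta e^{bu},\qquad \pi_i=\frac{\varphi(i)}{\varphi(i-1)}\quad(i\in\mathbb Z).$$

The function $\ln\varphi$ is increasing and convex, with derivative $\theta b$ at $0$. Also $\varphi(0)=1$ and $\varphi(-\infty)=1-\theta$. Hence

$$\pi_i\ge e^{\theta b}\ \ (i\ge1),\qquad 1<\pi_i\le e^{\theta b}\ \ (i\le0),\qquad\prod_{i\le0}\pi_i=\frac1{1-\theta}.\tag{4}$$

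Points of $Z$ arrive one at a time, each colored red or blue. Repeated points count as distinct arrivals. We maintain a finite set of *tokens*, initially empty. Each token lies on a *level* $i\in\mathbb Z$ and is *owned* by the arrival that created it. If level $i$ holds $n_i$ tokens, the *weight* of the configuration is

$$W=\prod_{i\ge1}\pi_i^{\,n_i}\prod_{i\le0}\pi_i^{-n_i}.$$

When $v$ arrives, call a level *occupied* if it holds a token whose owner is related to $v$. For $v$ to *play* an occupied level means to remove the oldest such token from it. To play an unoccupied level means to place on it a new token owned by $v$.

Call level $i$ *rising* if either $i\ge1$ and it is unoccupied, or $i\le0$ and it is occupied. Call it *falling* otherwise. Playing a rising level $i$ multiplies $W$ by $\pi_i$, and playing a falling level $i$ divides $W$ by $\pi_i$.

Since there are finitely many tokens, there is a lowest rising level, which we denote by $\ell+1$. It does not depend on the color of $v$. The rule of the process is:

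* if $v$ is blue, it plays level $\ell+1$;
* if $v$ is red, it plays the $q$ levels $\ell,\ell-1,\dots,\ell-q+1$, all of which are falling.

So blue arrivals create tokens only on levels $i\ge1$ and remove them only from levels $i\le0$, while red arrivals do the reverse.

Define $p\in(0,1)$ by

$$\frac{1-p}{p}=\frac{a}{e^b-1},\qquad\text{equivalently}\qquad(1-p)e^b+pe^{-qb}=1.\tag{5}$$

**Proposition 4.2.**

(i) *Given any configuration and any arriving point, color that point red with probability $p$ and blue otherwise. Then the expected new weight equals the old weight.*

(ii) *After any finite sequence of colored arrivals, let $A$ be any set of red arrivals. Let $j$ be the number of red arrivals outside $A$, and let $B$ be the number of blue arrivals related to no member of $A$. Then*

$$W\ge(1-\theta)^{\alpha(A)}e^{\theta b(B-qj)}.$$

**Proof.** (i) The weight is multiplied by $\varphi(\ell+1)/\varphi(\ell)$ if the point is blue, and by $\varphi(\ell-q)/\varphi(\ell)$ if it is red. By (5),

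$$(1-p)\varphi(\ell+1)+p\,\varphi(\ell-q)=\varphi(\ell).$$

(ii) Among the tokens present, let $n_+$ be the number with blue owners, and $n_-$ the number with red owners outside $A$.

Pair each play that removed a token with the play that created that token. Paired plays are made by related arrivals of opposite colors. The unpaired plays correspond to the tokens still present.

Each of the $B$ blue arrivals made one play. At most $n_+$ of these plays are unpaired, and the others are paired with plays of red arrivals outside $A$. Those red arrivals made $qj$ plays, of which $n_-$ are unpaired. Therefore

$$B\le n_++qj-n_-.$$

Next, the owners of the tokens on any one level are distinct and pairwise unrelated, because a token is only placed on an unoccupied level. So members of $A$ own at most $\alpha(A)$ tokens on each level $i\le0$. By (4),

$$W\ge e^{\theta bn_+}\,e^{-\theta bn_-}\prod_{i\le0}\pi_i^{-\alpha(A)}\ge e^{\theta b(B-qj)}(1-\theta)^{\alpha(A)}.\qquad\square$$

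### 4.3. From tokens to samples

We now prove Theorem 4.1. The examples will be red, and the blue points will form a ghost sample. This is a variant of the ghost sample of [16] and of the tangent sequences used in decoupling [7].

Suppose $\tau\le n$, and enlarge the probability space as follows. Conditionally on $\mathcal F_n$, and independently for each $t\le n$, draw an integer $G_t$ with $\mathbb P(G_t=g)=p(1-p)^g$ for $g\ge0$. Then draw $G_t$ independent *ghosts* from $P_t$. In round $t$, feed the token process these ghosts, colored blue, followed by $z_t$, colored red.

Let $W_t$ be the weight after round $t$, so that $W_0=1$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the ghosts of rounds $1,\dots,t$.

The conditional law of the ghosts of rounds $1,\dots,t$ given $\mathcal F_n$ depends only on $P_1,\dots,P_t$, which are $\mathcal F_{t-1}$-measurable. Hence, given $\mathcal G_{t-1}$, the point $z_t$ still has law $P_t$ and is independent of the ghosts of round $t$. Given $\mathcal G_{t-1}$, round $t$ therefore has the same law as this experiment: draw independent points from $P_t$, color each one red independently with probability $p$, and stop after the first red point.

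By Proposition 4.2(i), the weight is a nonnegative martingale during the experiment. Fatou's lemma gives $\mathbb E[W_t\mid\mathcal G_{t-1}]\le W_{t-1}$, and optional stopping gives

$$\mathbb E\,W_\tau\le1.\tag{6}$$

Let $A$ be the lexicographically first maximizer in the definition of $V_\tau$. Both $\tau$ and $A$ are $\mathcal F_n$-measurable. Let $B_t$ be the number of ghosts of round $t$ that lie in $U(A)$. Summing a geometric series and using (5),

$$\mathbb E\big[e^{\theta bB_t}\mid\mathcal F_n\big]=\sum_{g\ge0}p(1-p)^g\Big(1+(e^{\theta b}-1)P_t(U(A))\Big)^g=\frac1{1-\theta_q\,a\,P_t(U(A))},$$

where $\theta_q=(e^{\theta b}-1)/(e^b-1)<1$. The $B_t$ are independent given $\mathcal F_n$, and $e^{-qb}=1-a$. So Proposition 4.2(ii) and (6) yield

$$\mathbb E\left[\frac{(1-\theta)^{\alpha(A)}(1-a)^{\theta(\tau-|A|)}}{\prod_{t\le\tau}\big(1-\theta_q\,a\,P_t(U(A))\big)}\right]\le1 .$$

As $q\to\infty$ we have $b\to0$ and $\theta_q\to\theta$. Fatou's lemma now gives $\mathbb E\,V_\tau\le1$.

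For the tail bound, let $\tau$ be the smaller of $n$ and the first $m$ with $\ln V_m\ge L$. Apply Markov's inequality and let $n\to\infty$. This proves Theorem 4.1. $\square$

## 5. Generalization error bounds

We give two upper bounds and a lower bound. Each upper bound holds in each of two forms.

* **Prescribed width.** The parameter $\gamma>0$ is fixed in advance, and $k=k_m^\gamma(h)$.
* **Free width.** The conclusion holds simultaneously for all $\gamma>0$ with $\mathcal M(X,\gamma)<\infty$, and $k=\mathcal M(X,\gamma)$.

The first result is the direct counterpart of the two theorems of [5].

**Theorem 5.1.** *Consider any process as in Section 2, and fix $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every classifier $h$ satisfies*

$$\operatorname{er}_m(h)\le E_m^\gamma(h)+\sqrt{\frac2m\Big(k+3+\ln\frac1\delta\Big)},$$

*and every classifier $h$ with $E_m^\gamma(h)=0$ satisfies*

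$$\operatorname{er}_m(h)\le\frac2m\Big(k+3+\ln\frac1\delta\Big).$$

To state the main result, define for $u,v\ge0$

$$\Phi(u,v)=\inf_{0<a<1}\frac{v-u\ln(1-a)}{a}.\tag{7}$$

This function is nondecreasing in each argument, concave, and positively homogeneous. For $r>u$, put

$$I(u,r)=\sup_{0<a<1}\big(ar+u\ln(1-a)\big)=r-u-u\ln\frac ru,$$

with $I(0,r)=r$. The supremum is reached at $a=1-u/r$, as a limit when $u=0$. Thus, for $r>u$, we have $r\le\Phi(u,v)$ exactly when $I(u,r)\le v$. For $v>0$, $\Phi(u,v)$ is the root $r>u$ of $I(u,r)=v$. It is the familiar Chernoff upper confidence limit for a Poisson mean.

From $a\le-\ln(1-a)\le a+a^2/(2(1-a))$, optimizing over $a/(1-a)$, we obtain

$$u+v\le\Phi(u,v)\le u+\sqrt{2uv}+v.\tag{8}$$

**Theorem 5.2.** *Consider any process as in Section 2, and fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $m\ge1$ and all classifiers $h$. Put $j=mE_m^\gamma(h)$ and*

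$$T=\Phi(k+1,L),\qquad L=\ln\frac1\delta+4\ln\Big[3\Big(1+k+\ln\frac1\delta\Big)\big(1+\ln(1+j)\big)\Big].$$

*Then*

$$m\operatorname{er}_m(h)\le\Phi(j,T).$$

*In particular,*

$$\operatorname{er}_m(h)\le E_m^\gamma(h)+\sqrt{\frac{2E_m^\gamma(h)\,T}{m}}+\frac Tm,\qquad T\le k+1+\sqrt{2(k+1)L}+L.$$

The same nested expression appears in the lower bound. There, the parameter $j_0$ allows the number of width errors to be placed at any desired level.

**Theorem 5.3.** *Suppose $\mathcal M(X,\gamma)=\infty$. Let $k\ge1$ be an integer, let $\delta\in(0,1/6)$ and $j_0\ge0$, and put*

$$T_-=\Phi(k-1,L_-),\qquad L_-=\max\Big\{0,\ \ln\frac1\delta-\ln(6\sqrt k)\Big\}.$$

*There are a process and a sample size $m$ for which the following has probability greater than $\delta$. Some classifier $h$ has $k_m^\gamma(h)\le k$ and, with $j=mE_m^\gamma(h)$,*

$$|j-j_0|\le4\sqrt{j_0+j_0^2/T_-}\qquad\text{and}\qquad m\operatorname{er}_m(h)\ge\Phi(j,T_-).$$

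**Sharpness.** Suppose $k+\ln(1/\delta)\to\infty$ and $\ln\ln(j+3)=o(k+\ln(1/\delta))$. The arguments of $\Phi$ in $T$ and in $T_-$ then differ by $o(k+\ln(1/\delta))$. By continuity, homogeneity and (8), $T/T_-\to1$. Since $\Phi(j,v)-j$ is concave in $v$ and vanishes at $v=0$, it follows that

$$\frac{\Phi(j,T)-j}{\Phi(j,T_-)-j}\to1.$$

So, as a function of $j$, $k$ and $\delta$, the prescribed-width bound on the gap between error and width error is optimal up to a factor $1+o(1)$.

An iterated logarithm is unavoidable in a bound valid for all $m$. To see this, apply the law of the iterated logarithm to a single point with fair random labels and a constant classifier.

The packing scale cannot be raised to any $\gamma'>\gamma$. Take the uniform distribution on $2m$ points at mutual distance $\gamma'$, all labeled $1$. The classifier that equals $1$ exactly on the sample has no width errors and has error at least $1/2$, although $\mathcal M(X,\gamma')=1$.

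**Comparison with earlier work.** By (3), the quantity $Q$ in (1) is at least $7\mathcal M(X,\gamma)+1$ for $\gamma\le\operatorname{diam}(X)$. The free-width form of Theorem 5.1 is therefore stronger than both theorems of [5] for all parameter values, even for i.i.d. samples.

Gottlieb, Kontorovich and Krauthgamer [8] used packing numbers to analyze Lipschitz classifiers, and Kontorovich and Weiss [13] obtained margin bounds in doubling spaces with logarithmic dependence on $C$. The robustness bounds of Xu and Mannor [18] count the cells of a partition fixed in advance, and those of Kawaguchi et al. [12] count its occupied cells.

For i.i.d. samples, the orders of magnitude in Theorem 5.1 are within reach of existing general tools, and we claim no novelty for them. The zero-error case follows from the stable compression bounds in Hanneke and Kontorovich [9], applied to a greedy net. Additive bounds at the optimal scale without logarithmic factors are the subject of Alon, Hanneke, Moran and Waknine [2].

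Theorem 5.2 goes further, even for i.i.d. samples. The deviation term in [2] does not shrink with the empirical error. The Bernstein-type bounds in [9] do shrink, but they concern the output of a stable compression scheme, such as one particular nearest-neighbor rule, whereas here every classifier is covered. Closest to Theorem 4.1 is Maurer's work on the missing mass in metric spaces. His Corollary 2.4 in [14] allows $j\le m/2$ points to be discarded, at a cost of order $\sqrt{j\ln(m/\delta)/m}$. In Theorem 5.2, the terms involving $j$ are $j/m+\sqrt{2jT}/m$.

For dependent data, Rakhlin, Sridharan and Tewari [15] proved uniform martingale laws in terms of sequential complexities. Optimal square-root rates in terms of the Littlestone dimension appear in [1] and, for multiclass regret, in [6]. These are additive bounds up to constant factors. They do not give the dependence on the empirical error or the exact trade-off found here.

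**Two extensions.** First, the proofs remain valid if $A_m^\gamma(h)$ is replaced by any of its subsets, chosen after seeing the data. One may therefore reduce $k$ by counting scattered wide examples as errors.

Second, weak dependence gives a bound on the error under a fixed law $P$. Suppose that, for some lag $g\ge1$,

$$\mathbb P(z_t\in S\mid\mathcal F_{t-g})\ge cP(S)-\eta$$

for all $t$ and $S$, where $\mathcal F_s$ is trivial for $s\le0$. Apply Theorem 5.2, with $\delta/g$ in place of $\delta$, to each of the $g$ interleaved subsequences, and add the results. Since $\Phi$ is monotone and superadditive, with probability at least $1-\delta$ all $m$ and $h$ satisfy

$$c\operatorname{er}_P(h)-\eta\le\Phi\big(E_m^\gamma(h),\,gT/m\big).$$

Here $T$ is computed from $\delta/g$ and the values of $j$ and $k$ for the whole sample.

The proofs of both upper bounds use the following reduction to Theorem 4.1.

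**Lemma 5.4.** *In either form of the bounds, there is for each integer $k\ge1$ a nonrandom measurable symmetric relation $\sim_k$ with the following property. Suppose that $m$, $h$ and $\gamma$ give the value $k$, and put $j=mE_m^\gamma(h)$ and $r=m\operatorname{er}_m(h)$. Then, for all $a,\theta\in(0,1)$, the variable $V_m$ formed from $\sim_k$ satisfies*

$$\ln V_m\ge k\ln(1-\theta)+\theta j\ln(1-a)-m\ln(1-\theta ar/m),\tag{9}$$

*and hence*

$$\ln V_m\ge k\ln(1-\theta)+\theta\big(ar+j\ln(1-a)\big).\tag{10}$$

**Proof.** For prescribed width, put $\gamma_k=\gamma$. For free width, put

$$\gamma_k=\inf\{\rho>0:\mathcal M(X,\rho)\le k\}.$$

If this set is empty, the value $k$ never arises and may be ignored. Otherwise $\mathcal M(X,\gamma_k)\le k$, because $k+1$ points at pairwise distances exceeding $\gamma_k$ would remain separated at a slightly larger scale. In both forms, $\gamma_k\le\gamma$ whenever $\gamma$ gives the value $k$.

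Let $(x,y)\sim_k(x',y')$ mean that $y=y'$ and $d(x,x')\le\gamma_k$. Take $A=A_m^\gamma(h)$, so that $m-|A|=j$.

By (2), two examples in $A$ at distance at most $\gamma_k$ have the same label, and so are related. Pairwise unrelated examples in $A$ are therefore at distances exceeding $\gamma_k$, which gives $\alpha(A)\le k$.

Again by (2), $h$ is correct on every point related to an example in $A$. Hence $\sum_{t\le m}P_t(U(A))\ge r$. Convexity of $-\ln(1-u)$ now gives (9), and $-\ln(1-u)\ge u$ gives (10). $\square$

If $k=0$ then $E_m^\gamma(h)=1$ and both upper bounds are trivial. So we assume $k\ge1$ below.

**Proof of Theorem 5.1.** Fix $k$, and put

$$\theta=\frac12,\qquad L_k=\ln\frac{2k(k+1)}\delta,\qquad\Delta=\frac2m\Big(k+3+\ln\frac1\delta\Big).$$

The sequence $2k(k+1)(2/e)^k$ is largest at $k=6$, where it is less than $e^3$. Therefore $k\ln2+L_k\le m\Delta/2$.

Take $\lambda=2\sqrt\Delta$ and $a=1-e^{-\lambda}$. Hoeffding's lemma, for a Bernoulli variable of mean $r/(2m)$, gives

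$$-m\ln\Big(1-\frac{ar}{2m}\Big)\ge\frac{\lambda r}{2}-\frac{m\lambda^2}{8}.$$

By Theorem 4.1 and (9), outside an event of probability at most $e^{-L_k}$, all $h$ and $\gamma$ giving the value $k$ satisfy

$$\frac{\lambda(r-j)}2-\frac{m\lambda^2}8\le\frac{m\Delta}2 .$$

This says that $(r-j)/m\le\lambda/4+\Delta/\lambda=\sqrt\Delta$.

Now suppose that some $h$ and $\gamma$ giving the value $k$ have $j=0$ and $r>m\Delta$. By (10), the event $\ln V_m\ge L_k$ then occurs with $a=1-1/n$ for all large $n$. By Theorem 4.1 and Fatou's lemma, this has probability at most $e^{-L_k}$.

The total failure probability is at most $\sum_{k\ge1}2e^{-L_k}=\delta$. $\square$

**Proof of Theorem 5.2.** We take a union bound over a geometric grid of values of $a$, as is standard for time-uniform bounds [11]. For integers $k,i\ge1$, put

$$K=k+\ln\frac1\delta,\qquad a_{k,i}=\Big(1+\frac1K\Big)^{-i},\qquad L_{k,i}=\ln\frac{k(k+1)\,i(i+1)}{\delta},\qquad T_{k,i}=\Phi(k,L_{k,i}).$$

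Apply Theorem 4.1 to $\sim_k$ with $a=a_{k,i}$ and $\theta=1-k/T_{k,i}$. For this $\theta$,

$$k\ln(1-\theta)+\theta T_{k,i}=I(k,T_{k,i})=L_{k,i}.$$

Also $\sum_{k,i}e^{-L_{k,i}}=\delta$. So (10) shows that, with probability at least $1-\delta$,

$$a_{k,i}\,r+j\ln(1-a_{k,i})\le T_{k,i}\tag{11}$$

for all $k$ and $i$, and all $m,h,\gamma$ giving the value $k$. Assume this event, and fix $m$, $h$ and $\gamma$.

If $r\le j+1$, the conclusion follows from (8). Otherwise put $a^*=1-j/r$, so that $1/(j+1)\le a^*\le1$. Let $i\ge1$ be least with $a_{k,i}<a^*$. Then

$$a_{k,i}\ge\frac{a^*}{1+1/K},\qquad(i-1)\ln\Big(1+\frac1K\Big)\le\ln(1+j).\tag{12}$$

The function $a\mapsto ar+j\ln(1-a)$, read as $ar$ when $j=0$, is concave. It vanishes at $0$ and equals $I(j,r)$ at $a^*$. Its value at $a_{k,i}$ is therefore at least $I(j,r)/(1+1/K)$. By (11), the homogeneity of $\Phi$, and $k\le K$,

$$I(j,r)\le\Big(1+\frac1K\Big)\Phi(k,L_{k,i})\le\Phi\Big(k+1,\Big(1+\frac1K\Big)L_{k,i}\Big).$$

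It remains to show that $(1+1/K)L_{k,i}\le L$. Write $\Lambda=1+\ln(1+j)$. From (12) and $\ln(1+1/K)\ge1/(K+1)$, we get

$$i+1\le2+(K+1)\ln(1+j)\le(K+1)\Lambda.$$

Hence

$$L_{k,i}\le\ln\frac1\delta+4\ln(K+1)+2\ln\Lambda .$$

Since $K\ge1$, this also gives $L_{k,i}/K\le1+4\ln2+2\ln\Lambda$. Adding the two estimates, and using $1+4\ln2<4\ln3$, we obtain $(1+1/K)L_{k,i}\le L$.

Thus $I(j,r)\le T$, that is, $r\le\Phi(j,T)$. The remaining assertions follow from (8). $\square$

**Proof of Theorem 5.3.** Suppose first that $j_0>0$. Put

$$r_0=\Phi(j_0,T_-),\qquad a=1-\frac{j_0}{r_0},\qquad\mu=\frac{-\ln(1-a)}{a}>1,\qquad\beta=\frac{T_-}{a}.$$

By (7), and because $I(j_0,r_0)=T_-$,

$$\beta+\mu j\ge\Phi(j,T_-)\ \text{ for all }j\ge0,\qquad\beta+\mu j_0=r_0.\tag{13}$$

*The process.* Take a large integer $n$, put $G=\lceil\beta n\rceil+k$, and choose points $\xi_0,\dots,\xi_G$ at pairwise distances exceeding $\gamma$. Every example will have label $1$. For $c\ge1$, a *trial at $\xi_c$* is a round in which $x_t=\xi_c$ with probability $1/n$, and $x_t=\xi_0$ otherwise.

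Trials are taken from a first-in, first-out queue, which initially holds one trial at each of $\xi_1,\dots,\xi_G$. Whenever a trial at $\xi_c$ produces $\xi_c$, a further $\lceil\mu n\rceil$ trials at $\xi_c$ join the queue. If the queue is empty, then $x_t=\xi_0$.

The occurrences of the different $\xi_c$, $c\ge1$, thus form independent branching processes. Each starts with probability $1/n$ and has offspring law $\operatorname{Bin}(\lceil\mu n\rceil,1/n)$. Let $S_n$ be the number of infinite processes, and $J_n$ the total size of the finite ones.

*The classifier.* Let $h=2$ at those $\xi_c$, $c\ge1$, that occur finitely often or never, and let $h=1$ on the rest of $X$. At each remaining $\xi_c$, including $\xi_0$, the classifier is correct and has width greater than $\gamma$. So, for all sufficiently large $m$,

$$mE_m^\gamma(h)=J_n,\qquad k_m^\gamma(h)\le S_n+1,\qquad m\operatorname{er}_m(h)=\frac{G-S_n+\lceil\mu n\rceil J_n}{n}.$$

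The last numerator counts the trials at points where $h=2$. If $S_n\le k-1$, then (13) gives

$$m\operatorname{er}_m(h)\ge\beta+\mu J_n\ge\Phi(J_n,T_-).$$

*The limit law.* We use the following standard facts [10, Chapter 3]. A Poisson$(\mu)$ branching process survives with probability equal to the positive root of $1-s=e^{-\mu s}$, which here is $a$. Conditioned on extinction, it is a Poisson$(\mu')$ branching process with $\mu'=\mu(1-a)<1$. The total size of the latter has mean $(1-\mu')^{-1}$ and second moment $(1-\mu')^{-3}$.

As $n\to\infty$, the number of processes started tends in law to Poisson$(\beta)$, and the offspring law tends to Poisson$(\mu)$. The probability of each finite total size converges. So does the extinction probability, by convergence and convexity of the offspring generating functions.

By Poisson thinning, $(S_n,J_n)$ therefore tends in law to an independent pair $(S,J)$. Here $S$ is Poisson with mean $\beta a=T_-$, and $J$ is compound Poisson with

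$$\mathbb EJ=\frac{\beta(1-a)}{1-\mu'}=j_0,\qquad\operatorname{Var}J=\frac{j_0}{(1-\mu')^2}.$$

The value of the mean follows on multiplying the equality in (13) by $1-a=j_0/r_0$.

*The estimates.* The inequality preceding (8) gives $1-\mu'\ge a/2$. Also $T_-=I(j_0,r_0)\le(r_0-j_0)^2/(2j_0)$, so

$$\frac1a=1+\frac{j_0}{r_0-j_0}\le1+\sqrt{\frac{j_0}{2T_-}}.$$

Hence $\operatorname{Var}J\le4j_0/a^2\le8(j_0+j_0^2/T_-)$. By Chebyshev's inequality,

$$\mathbb P\Big(|J-j_0|<4\sqrt{j_0+j_0^2/T_-}\Big)\ge\frac12.$$

If $L_->0$, Stirling's bound gives, with $0^0=1$,

$$\mathbb P(S=k-1)=e^{-L_-}\,\frac{(k-1)^{k-1}e^{-(k-1)}}{(k-1)!}\ge\frac{e^{-L_-}}{e\sqrt k}=\frac{6\delta}{e}>2\delta.$$

If $L_-=0$, then $S$ has integer mean $k-1$, which is also its median. So $\mathbb P(S\le k-1)\ge1/2>2\delta$.

In both cases, by independence, the required conditions on $S$ and $J$ hold together with probability greater than $\delta$. Choosing first $n$ and then $m$ large enough proves the theorem for $j_0>0$.

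For $j_0=0$, take $\beta=T_-$, run only the $G$ initial trials, and let $h=2$ exactly at those $\xi_c$, $c\ge1$, that do not occur. There are then no width errors. The number $S_n$ of points $\xi_c$, $c\ge1$, that do occur tends in law to Poisson$(T_-)$. When $S_n\le k-1$, we have $k_m^\gamma(h)\le k$ and $m\operatorname{er}_m(h)\ge T_-=\Phi(0,T_-)$. The estimate above for $\mathbb P(S\le k-1)$ completes the proof. $\square$

## 6. Conclusions

The sample-width bounds of [5] need neither independence nor a fixed distribution. Their complexity term can be replaced by a packing number at the width scale itself, with no dependence on the number of categories. For a prescribed width, only the wide examples need to be packed. In that setting, Theorems 5.2 and 5.3 identify the worst-case cumulative error as $\Phi(j,\Phi(k,\ln(1/\delta)))$, up to the stated lower-order changes in the inner arguments.

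The lower bound uses an adaptive process in which errors are rare. It does not determine the best constants for i.i.d. samples, for error rates bounded away from zero, or for the free-width form, and we leave these questions open.
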